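# No Finite-Dimensional Convex Loss Yields the Optimal Base-Stock Levels in Multi-Period Inventory Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal order in the single-period newsvendor problem minimizes the expectation of a convex loss that does not depend on the demand distribution. In this paper, we show that no such loss exists for two or more periods. The result allows any finite number of variables, convex constraints, a loss unrelated to the inventory cost and an arbitrary rule for converting a minimizer into an order. It holds with backlogged demands or lost sales, and for booking limits with three fare classes. Thus, the nonconvexity observed by Kunnumkal and Topaloglu (2008) cannot be removed by reformulating the loss. We also construct convex losses, with one variable per period, whose minimizers are arbitrarily close to optimal, and we prove that every such sequence of bounded dimension must degenerate. The step direction of Kunnumkal and Topaloglu is the limit of the rescaled gradients of these losses.

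## 1 INTRODUCTION

Much of data-driven inventory control rests on one property of the single-period newsvendor problem. For every realization of the demand, the cost is convex in the order quantity. We can therefore minimize sample averages, take stochastic gradient steps or regress the order on features, without estimating the demand distribution.

This property disappears when inventory is carried over. Consider two periods with base-stock levels $r_1,r_2$, demands $d_1,d_2$, holding cost $h$ and shortage cost $b$. Starting with no inventory, the cost in the second period is

$$h\,[\max\{r_1-d_1,r_2\}-d_2]^+ + b\,[d_2-\max\{r_1-d_1,r_2\}]^+ .$$

This function has a concave kink along $r_1-r_2=d_1$ wherever $r_2<d_2$. Kunnumkal and Topaloglu (2008) point out that the expected cost can be nonconvex as well, although every minimization in the Bellman equations is convex. Their remedy is a stochastic approximation method whose step direction is not the gradient of the cost.

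It remains to ask whether convexity can be restored. We could change variables, add variables that estimate features of the demand distributions, or replace the cost with a surrogate, as one replaces classification error with the hinge loss. Any convex loss whose minimizer determines the optimal levels would give the multi-period problem the tools of the single-period problem.

Our main result is that all of these attempts fail. For every horizon of at least two periods, no convex loss in finitely many variables determines even the optimal first order. Infinitely many variables suffice, since the integrated squared error recovers each demand distribution function. The number of variables needed by a convex formulation therefore jumps from one to infinity when we add a second period.

To see the source of the difficulty, suppose that the second demand is low with probability $\pi$ and high otherwise, where $\pi$ is slightly above the critical fractile $q$. The first-order condition for $r_1$ involves the distribution function of $d_1$ at two points, with weights whose ratio is proportional to $\pi-q$. A convex loss supplies nonnegative weights for each outcome of the second demand. A ratio of averages of such weights cannot vary as quickly, in relative terms, as $\pi-q$ does. Auxiliary variables might seem to help, because they can estimate $\pi$ and adjust the weights. Most of the proof consists of showing that finitely many of them cannot do so exactly.

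The paper is organized as follows. Section 2 reviews earlier work. Section 3 proves the main result. Section 4 applies the same argument to two-point demands and booking limits. Section 5 studies approximate formulations.

## 2 RELEVANT LITERATURE

The work that follows Kunnumkal and Topaloglu (2008) shows how to optimize despite the nonconvexity. Huh and Rusmevichientong (2014) obtain convergence rates for sequentially convex problems. Bhandari and Russo (2024) and Chen, Hu and Zhao (2024) give global guarantees for policy gradient methods. Another line of work solves an estimated dynamic program or minimizes the nonconvex sample cost; see Levi, Roundy and Shmoys (2007), Cheung and Simchi-Levi (2019), Xie, Ma and Xin (2026), Qin, Simchi-Levi and Zhu (2026) and Han, Fan, Zhang and Zhou (2026). To our knowledge, no earlier work decides whether a convex formulation exists.

In statistics, the smallest number of variables in a loss that determines a quantity is its elicitation complexity; see Frongillo and Kash (2021). For finite outcome spaces, Finocchiaro and Frongillo (2018) show that sufficiently regular real-valued quantities that are elicited by some loss are also elicited by a convex one. Laha, Chapagain, Cicherski and Sonabend-W (2025) rule out structured classes of concave surrogates for dynamic treatment regimes.

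The closest results are the dimension bounds for convex losses in Ramaswamy and Agarwal (2016) and Finocchiaro, Frongillo and Waggoner (2021). They observe that a minimizer in $\mathbb R^n$ remains optimal under all changes of the distribution that preserve $n$ linear equations. Lemma 3 uses this idea. By itself, it cannot give a bound above the number of periods here, because the equations of Kunnumkal and Topaloglu characterize the optimal levels with one expectation per period. Finocchiaro et al. (2021) conjecture that conditional value at risk needs three variables in a convex loss although two equations identify it. Section 4 gives a different quantity that one equation identifies and no finite-dimensional convex loss elicits.

Lemma 5 is a form of the principle of Osband (1985), for which see also Fissler and Ziegel (2016). The new step is to obtain it with arbitrary auxiliary variables and no smoothness, through a partial conjugate of maximal dimension. The loss in Section 5 nests the hinge function used by Rockafellar and Uryasev (2000).

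## 3 MULTI-PERIOD NEWSVENDOR PROBLEM

There are $\tau\ge2$ periods with independent demands $d=(d_1,\dots,d_\tau)$ and zero lead times. The unit purchasing, holding and shortage costs satisfy $b>c\ge0$ and $h>0$. With backlogged demands, the Bellman equations are

$$f_t(y)=cy+\mathbb E\{h[y-d_t]^++b[d_t-y]^++v_{t+1}(y-d_t)\},\qquad v_t(x)=\min_{y\ge x}f_t(y)-cx,$$

with $v_{\tau+1}=0$. With lost sales, the argument of $v_{t+1}$ is $[y-d_t]^+$. In both cases, $f_t$ is convex and its minimizers are the optimal base-stock levels. The right derivatives satisfy $\dot v_t=[\dot f_t]^+-c$.

A *convex formulation* of dimension $n$ consists of a closed convex set $\mathcal U\subset\mathbb R^n$, a loss $L(u,d)$ and a map $\psi:\mathcal U\to\mathbb R$. The loss is convex and continuous in $u$, measurable in $d$ and bounded on bounded sets. The map $\psi$ is arbitrary. All three may depend on the costs and the horizon, but not on the demand distributions.

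The formulation is *exact* on a class of instances if, for every instance in the class, the minimizers of $\mathbb E\{L(\cdot,d)\}$ over $\mathcal U$ form a nonempty bounded set and $\psi$ maps each of them to a minimizer of $f_1$.

**Theorem 1** *With backlogged demands or lost sales, no convex formulation of any finite dimension is exact on the instances whose demands have bounded densities on $[0,15]$.*

The number 15 only fixes the unit of measurement. We prove a more general statement so that we can reuse it in Section 4.

A *test family* is specified by constants $q,\bar q\in(0,1)$, $\gamma>0$ and $w\in(0,1]$, a fixed distribution $F^\circ$ on $[12,13]$, and ranges for two distribution functions $F$ and $\Phi$.

- $F$ either ranges over the distributions with bounded density on $[4,5]$ or is the point mass at 4.
- $\Phi$ either ranges over the distributions with bounded density on $[8,9]$ or is the point mass at 0.

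An instance of the family consists of $F$, $\Phi$, a number $\pi\in(q,\sqrt q)$ and a distribution $m$ with bounded density on $[0,15]$. One demand has distribution $m$, another has distribution $w[\pi F+(1-\pi)F^\circ]+(1-w)\Phi$, and any others have fixed distributions on $[0,15]$. They are independent. The role of $f_1$ is played by a convex function whose derivative at $y\in(10,11)$ is a positive multiple of

$$\varphi_\pi(y)[m]=\int\big\{\Phi(y-x)+\gamma\,[\pi F(y-x)-q]^+-\bar q\big\}\,m(dx).\tag{1}$$

**Proposition 2** *No convex formulation of finite dimension is exact on a test family.*

**Proof of Theorem 1** Let $d_1$ have distribution $m$. Let $d_2$ have distribution $\pi F+(1-\pi)F^\circ$, where $F$ has a bounded density and $F^\circ$ is uniform. Let the later demands be uniform on $[14,15]$.

For $t\ge3$ and $x<14$, backward induction gives $\dot f_t(x)\le c-b<0$ and $\dot v_t(x)=-c$. Therefore, $\dot f_2(x)=A\,[\pi F(x)-q]$ for $x<12$. Here $(A,Aq)$ is $(h+b,b-c)$ if $\tau=2$. If $\tau\ge3$, it is $(h+b,b)$ with backlogging and $(h+b-c,b-c)$ with lost sales. For $y\in(10,11)$, we obtain

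$$\dot f_1(y)=\bar A\,\big[\mathbb P\{d_1\le y\}-\bar q\big]+A\,\mathbb E\{[\pi F(y-d_1)-q]^+\},$$

where $(\bar A,\bar A\bar q)$ is $(h+b,b)$ with backlogging and $(h+b-c,b-c)$ with lost sales. This is a test family with $w=1$, $\gamma=A/\bar A$ and $\Phi$ the point mass at 0. The result follows from Proposition 2. $\square$

For the rest of this section, we assume that a formulation of dimension $n$ is exact on a test family and derive a contradiction.

### 3.1 PRELIMINARIES

Let $\ell_\pi(u)[m]$ be the expected loss. It is linear in $m$, so we extend it to signed measures, and it has the form $\ell_\pi=\pi\ell_1+(1-\pi)\ell_0$. For $m\ge0$, both $\ell_0(\cdot)[m]$ and $\ell_1(\cdot)[m]$ are convex. Scaling $m$ changes neither the minimizers of the loss nor the sign of (1), so we do not normalize $m$. For nonzero $m\ge0$, let

$$H_\pi(m)=\min_{u\in\mathcal U}\ell_\pi(u)[m].$$

This function is concave in $m$.

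We repeatedly use the following continuity property. If a sequence of expected losses converges, uniformly on bounded sets, to the expected loss of an instance, then the minimum values converge and the minimizers stay bounded. Indeed, the limit exceeds its minimum on the intersection of $\mathcal U$ with a large sphere, and convexity eventually confines all minimizers to the inside of that sphere.

Let $Q=[-1,1]^\kappa$. A *rigid slice* of dimension $\kappa$ consists of admissible $F,\Phi,\pi$, a point $y\in(10,11)$ and signed measures $m_0,\dots,m_\kappa$ with bounded densities on $[0,15]$ that satisfy three conditions.

- We have $\varphi_\pi(y)[m_i]=0$ for all $i$.
- The measure $m(\xi)=m_0+\sum_i\xi_im_i$ is nonnegative and nonzero for $\xi$ in a neighborhood of $Q$.
- For some $\eta\in\mathbb R^\kappa$, no maximizer of $H_\pi(m(\xi))-\eta\cdot\xi$ over $Q$ lies on the boundary of $Q$.

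The last condition is preserved under small uniform perturbations of the function being maximized. It is vacuous for $\kappa=0$. Since (1) is positive for the uniform distribution on $[0,1]$ and negative for the uniform distribution on $[11,12]$, a mixture of the two gives a rigid slice of dimension zero.

**Lemma 3** *Every rigid slice has dimension at most $n$.*

**Proof** Assume that $\kappa>n$. Let $\hat\xi$ be an extreme point of the compact convex set of maximizers. It is the barycenter of affinely independent points $\xi^0,\dots,\xi^\kappa\in Q$. Let $\hat u$ minimize the loss for $m(\hat\xi)$.

The functions $\ell_\pi(\cdot)[m(\xi^i)]$, extended by $+\infty$ outside $\mathcal U$, have a common domain. By the sum rule for subdifferentials (Rockafellar 1970, Theorem 23.8), they have subgradients $\sigma_i$ at $\hat u$ with $\sum_i\sigma_i=0$. Since $\kappa+1\ge n+2$, there is $\lambda\ne0$ with $\sum_i\lambda_i=0$ and $\sum_i\lambda_i\sigma_i=0$. Thus, $\hat u$ minimizes the loss for $m(\hat\xi+s\sum_i\lambda_i\xi^i)$ whenever $|s|$ is small.

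The function being maximized is therefore affine on a segment centered at $\hat\xi$, and hence constant on it. This contradicts the choice of $\hat\xi$. $\square$

We fix a rigid slice of the largest possible dimension $\kappa$ and modify it in three steps. The aim is to create an interval of optimal decisions while keeping the last condition in the definition.

**Step 1. Making room for corrections.** We add to $m_0$ a small positive multiple of the mixture described above. We may then assume that $m(\xi)$ dominates $\rho$ times the uniform distribution on $[11,12]$, for some $\rho>0$ and all $\xi$ near $Q$.

**Step 2. Opening a gap.** Let $N$ be a large integer. We move the mass of each interval $[i/N,(i+1)/N)$ uniformly onto its first quarter. We apply this linear operation to $m_0,\dots,m_\kappa$ and to those of $F,\Phi$ that have densities, and keep the same names for the results. Let $\beta$ be the image of the uniform distribution on $[11,12]$. We have $m(\xi)\ge\rho\beta$ and $\varphi_\pi(y)[\beta]=-\bar q$.

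As $N\to\infty$, the modified measures converge weakly to the original ones and their densities stay bounded. The same is true of their products. Since continuous functions are dense in $L^1$, the expected losses converge for each $u$. They are also equicontinuous on bounded sets, by dominated convergence applied to the modulus of continuity of $L(\cdot,d)$. Consequently, $H_\pi(m(\xi))$ converges uniformly on $Q$.

Choose an interval $I=((i+\frac12)/N,(i+1)/N)$ within distance $1/N$ of $y$, with closure in $(10,11)$. As $y'$ ranges over $I$, the point $y'-x$ stays in an interval where $F$ and $\Phi$ are constant, for every $x$ in the support of the modified measures. Thus, $\varphi_\pi(y')[m_i]$ is constant on $I$. This constant tends to zero as $N\to\infty$, because the integrand in (1) is bounded and monotone, the densities are bounded and no mass moves by more than $1/N$.

We now choose $\pi^*\in(q,\sqrt q)$ close to $\pi$ so that $q/\pi^*$ is not one of the finitely many values that $F$ takes on an interval. The constants above are then affine in $\pi$ near $\pi^*$, and $s(\pi)=\inf\{s:\pi F(s)>q\}$ is continuous at $\pi^*$. We let

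$$a=\pi^*-q,\qquad s^*=s(\pi^*),\qquad s^\circ=\inf\{s:\Phi(s)>0\}.$$

**Step 3. Adding probes.** Let $V_0,V_1,V_2$ be independent random variables in $[0,1]$. Here $V_0$ is uniform, $V_1$ has distribution function $[\pi^*F(s^*+\cdot)-q]^+/a$ and $V_2$ has distribution function $\Phi(s^\circ+\cdot)$. For $t\in[10,11]$, let $\mu^t$ and $\nu^t$ be the distributions of $t-s^\circ+V_0+V_1$ and $t-s^*+V_0+V_2$. Both have bounded densities on $[0,15]$. Define

$$K(s)=\mathbb P\{V_0+V_1+V_2\le s\},\qquad K_\pi(s)=\mathbb E\{[\pi F(s^*+s-V_0-V_2)-q]^+\}.$$

For $y\in(10,11)$, the term involving $F$ in (1) is constant on the support of $\mu^t$, and the term involving $\Phi$ is constant on the support of $\nu^t$. Therefore, up to terms that are affine in $\pi$ and independent of $y$ and $t$,

$$\varphi_\pi(y)[\mu^t]=K(y-t),\qquad\varphi_\pi(y)[\nu^t]=\gamma K_\pi(y-t).$$

Both $K$ and $K_\pi$ are continuous and nondecreasing. The function $K$ vanishes on $(-\infty,0]$ and is strictly increasing on $[0,1]$. The function $K_\pi$ vanishes to the left of $s(\pi)-s^*$. Moreover,

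$$K_{\pi^*}=aK,\qquad K_\pi\ge(\pi-q)K\quad\text{for }\pi\ge\pi^*.\tag{2}$$

The inequality follows from $(\pi F-q)(\pi^*-q)-(\pi^*F-q)(\pi-q)=q(\pi-\pi^*)(1-F)\ge0$.

Write $I=(t_0,t_{n+2})$ and choose $t_0<t_1<\dots<t_{n+2}$. We call $m_0,\dots,m_\kappa,\beta,\mu^{11},\nu^{11}$ the *base measures*, and $\mu^{t_j},\nu^{t_j}$ for $0\le j\le n+1$ the *probes*. We represent a linear combination of these measures by its coefficient vector $p$, so that $\ell_\pi(u)$ and $\varphi_\pi(y)$ become vectors. A *base vector* has zero probe coordinates. For $\pi$ near $\pi^*$, the base coordinates of $\varphi_\pi(y)$ are affine in $\pi$ and independent of $y\in I$.

For a base vector $v$, let $P_\pi v=v+\bar q^{-1}(\varphi_\pi(y)\cdot v)\beta$. Let $E_\pi$ be the matrix with columns $P_\pi m_1,\dots,P_\pi m_\kappa$, and let $p_\pi=P_\pi(m_0+\rho'\mu^{11}+\rho'\nu^{11})$ for a small $\rho'>0$. These are affine in $\pi$ and satisfy

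$$\varphi_\pi(y)\cdot p_\pi=0,\qquad E_\pi^\top\varphi_\pi(y)=0\qquad\text{for all }y\in I.\tag{3}$$

Let $\Omega$ be the set of vectors in a small open cube around $p_{\pi^*}$ whose probe coordinates are positive. From now on, $\pi$ lies in a small neighborhood of $\pi^*$, on which $p_\pi$ stays in this cube, and $\eta$ lies in a small ball around its original value.

We make the choices in the following order: $\rho$, $N$, $\pi^*$, $\rho'$, the cube, and the two neighborhoods. The corrections along $\beta$ can then be made much smaller than $\rho$. Thus, for every $p\in\overline\Omega$, the measure $p+E_\pi\xi$ is nonnegative and nonzero for $\xi$ in a neighborhood of $Q$. By the continuity property, the problem

$$G(\pi,\eta,p)=\max_{\xi\in Q}\big\{H_\pi(p+E_\pi\xi)-\eta\cdot\xi\big\}\tag{4}$$

has no maximizer on the boundary of $Q$. The function $G$ is continuous, concave in $p$ and convex in $\eta$.

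### 3.2 IMPOSSIBILITY PROOF

Let $\Psi(\pi,u,p,\xi)=\ell_\pi(u)\cdot(p+E_\pi\xi)-\eta\cdot\xi$. The minimizers of all losses in (4) lie in one compact convex subset of $\mathcal U$. By the minimax theorem, $\Psi$ has a saddle point in $(u,\xi)$ on the product of this set and $Q$. Since $\Psi$ is affine in $\xi$ and the maximizer is interior, $\Psi$ does not depend on $\xi$ at the corresponding $u$. Hence the set

$$U(\pi,\eta,p)=\{u\in\mathcal U:\ E_\pi^\top\ell_\pi(u)=\eta,\ \ \ell_\pi(u)\cdot p=G(\pi,\eta,p)\}$$

is nonempty. Each of its elements minimizes the loss for $p+E_\pi\xi$ whenever $\xi$ solves (4), and satisfies

$$G(\pi,\eta,p')\le\ell_\pi(u)\cdot p'\qquad\text{for all }p'\in\overline\Omega.\tag{5}$$

The map $U$ is bounded and has a closed graph.

For $y\in I$, we call $\Lambda_\pi(y)=\{p\in\Omega:\varphi_\pi(y)\cdot p=0\}$ a *leaf*, and we call $y$ the *root* of its elements. Each leaf is nonempty, since we can add small probes to $p_\pi$ and correct along $\beta$. Its closure is the intersection of $\overline\Omega$ with the same hyperplane.

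Because of the probe $\mu^{t_0}$, the function $\varphi_\pi(\cdot)\cdot p$ is strictly increasing on $I$ for $p\in\Omega$. Roots are therefore unique and vary continuously with $(\pi,p)$. By (3), the root of $p$ is the unique optimal decision for every measure $p+E_\pi\xi$.

**Lemma 4** *The function $G(\pi,\eta,\cdot)$ is affine on each leaf. If $p$ belongs to a leaf and $p'$ belongs to its closure, then $U(\pi,\eta,p)\subset U(\pi,\eta,p')$.*

**Proof** If the first claim fails, then the leaf contains points $p\pm v$ with $2G(p)>G(p+v)+G(p-v)$. Let $\eta'=[G(p+v)-G(p-v)]/2$ and consider

$$H_\pi(p+E_\pi\xi+sv)-\eta\cdot\xi-\eta's\qquad\text{on }Q\times[-1,1].$$

No maximizer has $|s|=1$, by the strict inequality. No maximizer has $\xi$ on the boundary of $Q$, by the property of (4). Together with (3), this gives a rigid slice of dimension $\kappa+1$, contradicting the choice of $\kappa$.

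For the second claim, the difference between the two sides of (5) is nonnegative and affine on the leaf. It vanishes at the relative interior point $p$, so it vanishes on the closure. $\square$

The next lemma is the only place where we use the optimality of $\psi(u)$.

**Lemma 5** *Let $p,p'\in\Omega$ have roots $y<y'$, and let $u\in U(\pi,\eta,p)$ and $u'\in U(\pi,\eta,p')$. There is a strictly increasing function $\alpha$ on $[y,y']$ such that*

$$\ell_\pi(u')-\ell_\pi(u)=\int_y^{y'}\varphi_\pi(s)\,d\alpha(s).$$

**Proof** Let $\Delta=\ell_\pi(u')-\ell_\pi(u)$ and $\omega=-(\Delta\cdot\beta)/\bar q$. By (5) and Lemma 4, $\Delta$ is nonnegative on the closure of $\Lambda_\pi(y)$ and nonpositive on the closure of $\Lambda_\pi(y')$. In particular, $\Delta\cdot p_\pi=0$.

For any coordinate vector $e$ and small $s>0$, the first closure contains $p_\pi+s\,[e+\bar q^{-1}(\varphi_\pi(y)\cdot e)\beta]$. The corresponding statement holds for $y'$. We obtain the coordinatewise inequalities

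$$\omega\,\varphi_\pi(y)\le\Delta\le\omega\,\varphi_\pi(y').\tag{6}$$

The coordinate $\mu^{t_0}$ shows that $\omega\ge0$. If $\omega=0$, then $\Delta=0$, and $u$ minimizes the loss in two instances with different unique optimal decisions. Exactness rules this out, so $\omega>0$.

For each $s\in[y,y']$, choose $u(s)$ from the set $U$ of the leaf with root $s$, taking $u$ and $u'$ at the endpoints. The function $\alpha(s)=-(\ell_\pi(u(s))\cdot\beta)/\bar q$ is strictly increasing. Adding (6) over a partition bounds $\Delta$ by the lower and upper Stieltjes sums. These converge to the integral because $\varphi_\pi$ is continuous. $\square$

We use the following consequence of Lemma 5. If $\varphi_\pi(s)\cdot v=0$ for all $s\in(t_0,\bar t)$, then $\ell_\pi(u)\cdot v$ has the same value for all $u$ associated with roots in $(t_0,\bar t)$. To compare two points with the same root, compare each with a point that has a smaller root.

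For $1\le j\le n+1$, define

$$A_j=\mu^{t_j}-\mu^{11},\qquad C_j=(\nu^{t_j}-\nu^{11})/\gamma,\qquad\delta_j=C_j-aA_j.$$

By (2), for $y\in I$ and $\pi\ge\pi^*$ near $\pi^*$, we have

$$\varphi_\pi(y)\cdot A_j=K(y-t_j),\qquad\varphi_{\pi^*}(y)\cdot\delta_j=0,\qquad\varphi_\pi(y)\cdot\delta_j\ge(\pi-\pi^*)\,\varphi_\pi(y)\cdot A_j.\tag{7}$$

For any fixed $\bar t<t_j$, we also have $\varphi_\pi(y)\cdot\delta_j=0$ on $(t_0,\bar t)$ when $\pi$ is close enough to $\pi^*$.

Thus, moving along $\delta_j$ does not affect the decision at $\pi^*$, but it can affect the decision at larger $\pi$. The next lemma expresses this fact in terms of $\ell_1-\ell_0$. We write $\ell=\ell_{\pi^*}$ and $E=E_{\pi^*}$, and let $\dot E$ be the derivative of $E_\pi$.

**Lemma 6** *There are $\eta$, points $p_0,\dots,p_{n+1}\in\Omega$ with roots $y_i\in(t_i,t_{i+1})$ at $\pi^*$, points $u_i\in U(\pi^*,\eta,p_i)$ and vectors $\zeta_1,\dots,\zeta_{n+1}\in\mathbb R^\kappa$ such that the functions*

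$$T_j(u)=[\ell_1(u)-\ell_0(u)]\cdot(\delta_j+E\zeta_j)+\ell(u)\cdot\dot E\zeta_j$$

*satisfy*

$$T_j(u_i)=T_j(u_0)\ \text{ for }i<j,\qquad T_j(u_j)-T_j(u_0)\ge[\ell(u_j)-\ell(u_0)]\cdot A_j>0.$$

**Proof** We first choose the points. Convex functions are differentiable almost everywhere. By Fubini's theorem, there is an interior $\eta$ at which $G(\pi^*,\cdot,p)$ is differentiable for almost every $p$. For such $p$, problem (4) at $\pi^*$ has the unique maximizer $\xi(p)=-\nabla_\eta G$.

The points with roots in $(t_i,t_{i+1})$ form a nonempty open set. We can therefore choose $\varepsilon>0$ and $p_i$ so that all points $p_i$ and $p_i\pm\varepsilon\delta_j$ lie in $\Omega$ and have this differentiability property. We can also require $G(\pi^*,\eta,\cdot)$ to be differentiable at each $p_i$. By (5), $\ell(u)$ is then the same for all $u\in U(\pi^*,\eta,p_i)$.

For every $\tilde\eta$ near $\eta$, Lemmas 4 and 5 and the second relation in (7) show that

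$$G(\pi^*,\tilde\eta,p_i\pm\varepsilon\delta_j)-G(\pi^*,\tilde\eta,p_i)$$

equals $\pm\varepsilon$ times a function of $\tilde\eta$ that does not depend on $i$. Differentiating at $\eta$ gives vectors $\zeta_j$ such that

$$\xi(p_i\pm\varepsilon\delta_j)-\xi(p_i)=\pm\varepsilon\zeta_j\qquad\text{for all }i.\tag{8}$$

We suppress $\eta$ in the rest of the proof. Let $\pi_k\downarrow\pi^*$ and choose $u_i^k\in U(\pi_k,p_i)$. Passing to a subsequence, we have $u_i^k\to u_i\in U(\pi^*,p_i)$ for every $i$.

We next bound the change in $G$. Since $\Psi(\pi_k,u_i^k,p_i,\xi)$ does not depend on $\xi$, we have

$$G(\pi_k,p_i)-G(\pi^*,p_i)\ge\Psi(\pi_k,u_i^k,p_i,\xi(p_i))-\Psi(\pi^*,u_i^k,p_i,\xi(p_i)).$$

Fix $j$, let $p'=p_i\pm\varepsilon\delta_j$, and let $\xi^k$ solve (4) at $(\pi_k,p')$. By uniqueness, $\xi^k\to\xi(p')$. Lemma 4 gives $u_i\in U(\pi^*,p')$, so

$$G(\pi_k,p')-G(\pi^*,p')\le\Psi(\pi_k,u_i,p',\xi^k)-\Psi(\pi^*,u_i,p',\xi^k).$$

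The function $\Psi$ is a polynomial in $\pi$ with continuous coefficients. Its derivative at $\pi^*$ is $[\ell_1(u)-\ell_0(u)]\cdot(p+E\xi)+\ell(u)\cdot\dot E\xi$. Let $R_i^\pm(\pi)=G(\pi,p_i\pm\varepsilon\delta_j)-G(\pi,p_i)$. Subtracting the two inequalities and using (8), we obtain

$$\limsup_{k\to\infty}\frac{R_i^\pm(\pi_k)-R_i^\pm(\pi^*)}{\pi_k-\pi^*}\le\pm\varepsilon\,T_j(u_i).\tag{9}$$

First, assume that $i<j$. Choose $\bar t\in(y_{j-1},t_j)$. For $\pi\ge\pi^*$ close to $\pi^*$, the quantity $\ell_\pi(u)\cdot\delta_j$ has a common value $\chi(\pi)$ on all leaves with roots below $\bar t$. The roots of $p_i$ and $p_i\pm\varepsilon\delta_j$ are below $\bar t$. Applying (5) at these points gives $R_i^\pm(\pi)=\pm\varepsilon\chi(\pi)$. The two signs in (9) now imply that

$$\lim_{k\to\infty}\frac{\chi(\pi_k)-\chi(\pi^*)}{\pi_k-\pi^*}=T_j(u_i).\tag{10}$$

The left side does not depend on $i$, which proves the first claim.

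Second, assume that $i=j$. Choose $\tilde u^k\in U(\pi_k,p_j+\varepsilon\delta_j)$. By (5), Lemma 5 and the last relation in (7),

$$\frac{R_j^+(\pi_k)}{\varepsilon}\ge\ell_{\pi_k}(\tilde u^k)\cdot\delta_j\ge\chi(\pi_k)+(\pi_k-\pi^*)\,[\ell_{\pi_k}(\tilde u^k)-\ell_{\pi_k}(u_0^k)]\cdot A_j.$$

We also have $R_j^+(\pi^*)=\varepsilon\chi(\pi^*)$, by the second relation in (7). Every limit point of $\tilde u^k$ belongs to $U(\pi^*,p_j)$ by Lemma 4, so $\ell_{\pi_k}(\tilde u^k)\to\ell(u_j)$. Combining these facts with (9) and (10) gives

$$T_j(u_j)-T_j(u_0)\ge[\ell(u_j)-\ell(u_0)]\cdot A_j=\int_{y_0}^{y_j}K(s-t_j)\,d\alpha(s).$$

The integral is positive because $y_j>t_j$ and $\alpha$ is strictly increasing. $\square$

**Proof of Proposition 2** The $n+2$ points $u_0,\dots,u_{n+1}$ are affinely dependent. Choose $\lambda\ne0$ with $\sum_i\lambda_i=0$ and $\sum_i\lambda_iu_i=0$. Let $j\ge1$ be the largest index with $\lambda_j\ne0$, and normalize so that $\lambda_j>0$ and $\sum_i[\lambda_i]^+=1$. We have

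$$\bar u:=\sum_i[\lambda_i]^+u_i=\sum_{i<j}[-\lambda_i]^+u_i.\tag{11}$$

We use the fact that if a sum of convex functions is constant on a convex set, then each of them is affine on that set.

By Lemma 4, every $u_i$ belongs to $U(\pi^*,p_{\pi^*})$, so all of them minimize the loss for a single measure $\hat p=p_{\pi^*}+E\hat\xi$. For any base vector $v$ and small $s>0$, the measures $\hat p\pm sv$ are nonnegative. The loss for $\hat p$ is a positive combination of the four convex functions $\ell_z(\cdot)\cdot(\hat p\pm sv)$, $z=0,1$. Each is therefore affine on the convex hull of the $u_i$, which gives

$$\sum_i\lambda_i\,\ell_z(u_i)\cdot v=0\qquad\text{for }z=0,1\text{ and every base vector }v.\tag{12}$$

For small $s>0$, the point $p_{\pi^*}+s(A_j+C_j)$ lies in the closure of every leaf with root below $t_j$. Thus, $u_0,\dots,u_{j-1}$ minimize the loss for a single measure that gives positive weight to $\mu^{t_j}$ and $\nu^{t_j}$ and remains nonnegative when these weights are removed. It follows that $\ell_z(\cdot)[\mu^{t_j}]$ and $\ell_z(\cdot)[\nu^{t_j}]$ are affine on the convex hull of these $j$ points.

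We evaluate these functions at $\bar u$, using affinity for the second representation in (11) and convexity for the first. Together with (12), this gives

$$X_z:=\sum_i\lambda_i\,\ell_z(u_i)\cdot A_j\ge0,\qquad Y_z:=\sum_i\lambda_i\,\ell_z(u_i)\cdot C_j\ge0\qquad\text{for }z=0,1.$$

Let $X=\pi^*X_1+(1-\pi^*)X_0$. By Lemma 5 and (7), $\ell(u_i)\cdot A_j$ is the same for all $i<j$, and $\ell(u_i)\cdot\delta_j$ is the same for all $i$. Therefore,

$$X=\lambda_j[\ell(u_j)-\ell(u_0)]\cdot A_j>0,\qquad\pi^*Y_1+(1-\pi^*)Y_0=aX.$$

The vectors $E\zeta_j$ and $\dot E\zeta_j$ are base vectors, so (12) removes them from $\sum_i\lambda_iT_j(u_i)$. Lemma 6 now yields

$$X\le\sum_i\lambda_iT_j(u_i)=(Y_1-Y_0)-a(X_1-X_0)\le Y_1+aX_0\le aX\Big[\frac1{\pi^*}+\frac1{1-\pi^*}\Big].$$

Dividing by $X$ gives $\pi^*(1-\pi^*)\le\pi^*-q$, or $q\le(\pi^*)^2$. This contradicts $\pi^*<\sqrt q$. $\square$

## 4 TWO-POINT DEMANDS AND BOOKING LIMITS

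One unknown probability in the second period is enough to create the obstruction.

**Proposition 7** *Theorem 1 remains true for $\tau=2$ when $d_1$ has a bounded density and $d_2$ takes only the values 4 and 12, with $\mathbb P\{d_2=4\}\in(q,\sqrt q)$ and $q=(b-c)/(h+b)$.*

**Proof** In the proof of Theorem 1, take $F$ and $F^\circ$ to be the point masses at 4 and 12. The same calculation gives a test family, and Proposition 2 applies. $\square$

In these instances, the optimal first level minimizes the expectation of

$$[y-d_1]^++\gamma\,[\mathbf 1(d_2=4)-q]\,[y-4-d_1]^+-\bar q\,y$$

over $y\in[0,12]$, whenever that level lies in $(0,12)$. This expectation is convex in $y$ for every instance. The proof of Proposition 2 uses exactness only for decisions in $(10,11)$, so it also applies to the minimizer of this expectation over $\mathbb R$. We thus have a real-valued quantity that is identified by one equation and elicited by a one-variable loss with convex expectation, but is not elicited by any finite-dimensional loss that is convex for each outcome.

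We next consider a flight with three fare classes that arrive in increasing order of fare. The fares are $z_1>z_2>z_3>0$ and the demands $D_1,D_2,D_3$ are independent. Let $\Gamma$ be the distribution function of $D_1$. The optimal number of seats to protect for the first two classes minimizes a convex function with derivative

$$z_3-\mathbb E\big\{\min\{z_2,\ z_1[1-\Gamma(y-D_2)]\}\big\};\tag{13}$$

see Brumelle and McGill (1993).

**Proposition 8** *No finite-dimensional convex formulation yields this protection level for all demands with bounded densities on $[0,15]$.*

**Proof** Choose $w$ with $1-z_2/z_1<w<1-(z_2-z_3)/z_1$ and let $q=(1-z_2/z_1)/w$. Let $D_2$ have distribution $m$, let $D_3$ be uniform, and let $\Gamma=w[\pi F+(1-\pi)F^\circ]+(1-w)\Phi$, where $F$ and $\Phi$ have bounded densities and $F^\circ$ is uniform.

Expression (13) equals $z_3-z_2+z_1\mathbb E\{[\Gamma(y-D_2)-wq]^+\}$. Since $\pi>q$ and $\Phi$ is positive only where $F=1$, we have $[\Gamma-wq]^+=w[\pi F-q]^++(1-w)\Phi$ on $(-\infty,12)$. Thus, (13) is $z_1(1-w)$ times (1), with $\gamma=w/(1-w)$ and $\bar q=(z_2-z_3)/[z_1(1-w)]\in(0,1)$. Proposition 2 applies. $\square$

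## 5 APPROXIMATE CONVEX FORMULATIONS

This section shows that $\tau$ variables suffice if we accept any fixed positive error. We assume that the initial inventory is zero and the demands lie in $[0,R]$.

We first absorb the purchasing cost. Let $h_t=h$ for $t<\tau$ and $h_\tau=h+c$. With backlogging, let $b_t=b$ for $t<\tau$ and $b_\tau=b-c$. With lost sales, let $b_t=b-c$ for all $t$. If $y_t$ is the inventory after ordering, then flow balance shows that the total cost is

$$c\sum_td_t+\sum_t\big\{h_t[y_t-d_t]^++b_t[d_t-y_t]^+\big\}.$$

We drop the first term. For nonnegative levels, both models have $y_{t+1}=\max\{y_t-d_t,r_{t+1}\}$. Let $w_t=h_t+b_t\le W:=h+b$. The Bellman objectives $\tilde f_t$ of the transformed problem have derivatives

$$\tilde f_t'(y)=h_t-w_t\,\mathbb P\{d_t>y\}+\mathbb E\{[\tilde f_{t+1}'(y-d_t)]^+\},\tag{14}$$

with $\tilde f_{\tau+1}=0$, and their minimizers $r_t^*$ lie in $[0,R]$.

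Let $\bar h_t=h_t+\dots+h_\tau$ and $D_t^s=d_t+\dots+d_s$. For $\theta\in(0,1/2]$, define

$$M_0^s=0,\qquad M_t^s=[D_t^s-r_t+\theta M_{t-1}^s]^+,\qquad L^\theta(r,d)=\sum_{s=1}^\tau\theta^{\tau-s}\big[\bar h_sr_s+w_sM_s^s\big].$$

The loss $L^\theta$ is convex and piecewise linear in $r$. Its right derivative in $r_t$ is

$$\theta^{\tau-t}\Big[\bar h_t-\sum_{s=t}^\tau w_s\,\mathbf 1\big(D_i^s+\theta M_{i-1}^s>r_i\text{ for all }i=t,\dots,s\big)\Big].\tag{15}$$

In the backlogging model, the bracket converges as $\theta\to0$, apart from ties, to the step direction of Kunnumkal and Topaloglu (2008). Their iteration is therefore a limit of diagonally rescaled stochastic gradient iterations for convex losses.

**Proposition 9** *Assume that the demand densities are bounded by $B$. Let $0<\epsilon<\min\{h,b-c\}$ and $\theta\le\min\{1/2,\ \epsilon/(8W\tau^3RB)\}$. If the expected loss at $r\in[0,R]^\tau$ exceeds its minimum over this box by less than $\theta^\tau\epsilon^2/(8W\tau B)$, then the expected cost of the base-stock levels $r$ is within $2\tau R\epsilon$ of optimal.*

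**Proof** Define

$$g_t(y)=\bar h_t-\sum_{s=t}^\tau w_s\,\mathbb P\{D_t^s>y\text{ and }D_i^s>r_i\text{ for all }i=t+1,\dots,s\}.$$

This function is nondecreasing with Lipschitz constant $W\tau B$. With $g_{\tau+1}=0$, it satisfies

$$g_t(y)=h_t-w_t\,\mathbb P\{d_t>y\}+\mathbb E\big\{\max\{g_{t+1}(y-d_t),\,g_{t+1}(r_{t+1})\}\big\}.\tag{16}$$

On the box, $0\le M_i^s\le2\tau R$, and each $D_i^s$ has density at most $B$. A union bound shows that the expectation of the bracket in (15), evaluated at $r_t=y$, differs from $g_t(y)$ by at most $2W\tau^3RB\theta\le\epsilon/4$.

We claim that $|g_t(r_t)|\le\epsilon$ for all $t$. Otherwise, let $t$ be the last index where this fails. By (16), we have $g_t(0)\le-b_t+\epsilon<0$ and $g_t(R)\ge h_t-\epsilon>0$. We can therefore move $r_t$ within $[0,R]$, toward a zero of $g_t$, until $|g_t|$ first equals $\epsilon/2$. The distance moved is at least $\epsilon/(2W\tau B)$, and the expected loss decreases at rate at least $\theta^\tau\epsilon/4$. This contradicts the assumption on $r$.

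Comparing (14) and (16), backward induction gives $|g_t-\tilde f_t'|\le\epsilon$. Hence $|\tilde f_t'(r_t)|\le2\epsilon$ and $\tilde f_t(r_t)-\tilde f_t(r_t^*)\le2R\epsilon$. The optimality gap is the expected sum of $\tilde f_t(\max\{x_t,r_t\})-\tilde f_t(\max\{x_t,r_t^*\})$ along the inventory process $x_t$ of the policy. By convexity, each term is at most $\tilde f_t(r_t)-\tilde f_t(r_t^*)$, which completes the proof. $\square$

The last paragraph adapts the error propagation argument of Kunnumkal and Topaloglu (2008).

The density assumption can be removed by averaging $L^\theta$ over independent uniform perturbations of the demands on $[0,\sigma]$. The averaged loss is convex, and Proposition 9 applies with $B=1/\sigma$ and $R+\sigma$ in place of $R$. The perturbation changes the transformed cost of any base-stock policy by at most $W\tau^2\sigma$. Thus, any prescribed positive error is attainable uniformly over all independent demands in $[0,R]$.

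The tolerance in Proposition 9 shrinks rapidly with $\theta$. The next result shows that some degeneration is unavoidable in every fixed dimension. We write $\mathcal E(u)=\mathbb E\{L(u,d)\}-\min_{u'}\mathbb E\{L(u',d)\}$.

**Proposition 10** *Fix a compact convex set $\mathcal U\subset\mathbb R^n$ and a function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(s)\to\omega(0)=0$ as $s\to0$. There is $\epsilon_0>0$ such that no convex formulation on $\mathcal U$ whose loss is 1-Lipschitz in $u$ satisfies*

$$f_1(\psi(u))-\min f_1\le\epsilon_0+\omega(\mathcal E(u))$$

*for all $u\in\mathcal U$ and all instances in Theorem 1.*

**Proof** Otherwise, there are formulations $(L^k,\psi^k)$ that satisfy the inequality with $\epsilon_0=1/k$. Subtracting the loss at a fixed point of $\mathcal U$, we may assume that the losses are uniformly bounded.

Take a countable dense subset of $\mathcal U$ that is closed under rational convex combinations. Along a subsequence, $L^k(u,\cdot)$ converges weak-star in $L^\infty([0,15]^\tau)$ for every $u$ in this set. The countably many convexity and Lipschitz inequalities pass to the limit for almost every $d$. Extending by continuity in $u$, and using the zero loss on the exceptional null set, gives a convex loss $L$. For each instance, the expected losses converge uniformly on $\mathcal U$.

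Suppose that $u$ minimizes the limiting loss for at least one instance. For every such instance, $\mathcal E^k(u)\to0$ and hence $f_1(\psi^k(u))\to\min f_1$. Since $f_1$ is coercive, $\psi^k(u)$ is bounded. Any cluster point $\psi(u)$ is optimal for all of these instances simultaneously. Setting $\psi=0$ elsewhere gives an exact formulation, which contradicts Theorem 1. $\square$

## 6 CONCLUSIONS

We showed that the optimal base-stock levels cannot be recovered by minimizing the expectation of a finite-dimensional convex loss, and that the same is true of optimal protection levels. Convex losses in the base-stock levels themselves come arbitrarily close, but in bounded dimension their error cannot vanish while the link between loss and cost stays uniform. The method of Kunnumkal and Topaloglu (2008) is exact with one number per period, which no convex loss can match with any finite number.

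Our result does not cover saddle point formulations, losses that act jointly on several demand trajectories, or changes of variables that depend on the demand distributions. The proof also uses a continuum of demand values and densities that vanish on intervals. Finally, the weights in $L^\theta$ vary exponentially with the horizon, and we do not know whether this is necessary for approximate losses with one variable per period.
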